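\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbb I}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}

\title{Bayesian Deep Learning with Trace-class Neural Networks:\\ Canonical and Subpolynomial Complexity for Every $\alpha>1/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the cost of computing posterior expectations under infinite-width trace-class neural network (TNN) priors, whose weights have variances $(ij)^{-\alpha}$. Chada, Jasra, Law and Singh \cite{CJLS} showed that multilevel sequential Monte Carlo attains a mean square error $\mathcal O(\eps^2)$ at the canonical cost $\mathcal O(\eps^{-2})$ if $\alpha>3/2$. They assume boundedness and mixing conditions which exclude the Gaussian prior itself. We obtain the canonical cost for every $\alpha>1/2$, which is the whole range in which the network exists. The result holds at any depth, for the usual regression and classification likelihoods, and with no mixing assumption. It rests on a new hierarchy of approximations and on an analysis of the sampler which uses moments only. For ReLU and $\tanh$ networks we also prove that the canonical rate can be beaten: for fixed data and every $\delta>0$, a deterministic algorithm has error $\eps$ and cost $\mathcal O(\eps^{-\delta})$.
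\end{abstract}

\section{Introduction}

Trace-class neural network (TNN) priors were introduced by Sell and Singh \cite{SS}. The weight joining neurons $i$ and $j$ is Gaussian with variance $(ij)^{-\alpha}$, and for $\alpha>1/2$ the network has a non-Gaussian limit at infinite width. Chada, Jasra, Law and Singh \cite{CJLS} approximate the corresponding posterior by multilevel Monte Carlo \cite{Giles}. They apply the multilevel sequential Monte Carlo (MLSMC) sampler of \cite{B17,B18} to networks truncated at the widths $n_l=2^l$.

The mean square error (MSE) bound \cite[Proposition 3.1]{CJLS}, together with the strong rate \cite[Proposition 4.1]{CJLS}, is to our knowledge the best complexity result for this problem. It has two limitations, both of which are left there for future work. First, truncation has squared error $n_l^{-(2\alpha-1)}$ and cost $n_l^2$. The canonical rate $\mathrm{Cost}=\mathcal O(\mathrm{MSE}^{-1})$ therefore requires $\alpha>3/2$ (or $\alpha>1$ with a single hidden layer), and slower rates are observed in \cite{CJLS} at $\alpha=1.1$ and $\alpha=1.4$. Secondly, the bound assumes that the likelihood and the prior density are bounded away from zero, that the network is bounded, and that the Markov kernels mix uniformly. A Gaussian prior does not satisfy these conditions. This leads to the following question.
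\begin{center}
\emph{Is the canonical rate attainable for every TNN prior, and can it be beaten?}
\end{center}

We answer both parts positively, using several ideas from earlier work. The description of a Gaussian network by a Markov chain of Gram matrices is standard. It is developed for node-dependent variances in \cite{Lee}, and used for inference in \cite{AYO,LB}. Basteri and Trevisan \cite{BT} couple networks through square roots of these matrices, and Lemma \ref{lem:layer} below is a variant of their one-layer estimate. Replacing the tail of a random series by a cheaper term with the same covariance is familiar for L\'evy processes \cite{AR,Dereich}, and the random sampling of neurons goes back at least to \cite{Barron}. For the sampler we use the martingale decomposition of \cite{DM} and, as in \cite{EM,Schweizer}, $L^p$ bounds on Feynman--Kac propagators. Those two papers derive the bounds from mixing and bounded weights, and \cite{DJL} analyses MLSMC under drift conditions. We need none of these conditions.

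\subsection{Contributions}
\begin{itemize}
\item We prove an MSE bound for MLSMC which allows unbounded networks, likelihoods that vanish at infinity, and arbitrary invariant Markov kernels (Proposition \ref{prop:main}). It has no cross terms between levels, unlike the bound in \cite{CJLS}.
\item We construct approximations of the TNN with squared error $n_l^{-2\alpha}$, up to logarithms, and cost $\mathcal O(n_l)$ (Proposition \ref{prop:tnn}). This gives the canonical rate for every $\alpha>1/2$ (Theorem \ref{thm:canonical}).
\item For ReLU and $\tanh$, the two activations used in \cite{CJLS}, we lower the exponent of the cost from $2$ to any $\delta>0$, again for every $\alpha>1/2$ (Theorem \ref{thm:sub}). This result is theoretical, since its constants grow very quickly with the number of data.
\end{itemize}

\subsection{Outline}
Section \ref{sec:model} sets out the model. Section \ref{sec:main} contains the algorithm and the main result on its complexity. In Section \ref{sec:tnn} we build the new hierarchy and prove its rate of convergence. Section \ref{sec:beyond} concerns the deterministic method, and Section \ref{sec:conc} concludes. The two longer proofs are in the appendices.

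\section{Model Formulation}\label{sec:model}

In this section we define the posterior and the type of approximation to which the sampler is applied. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|X\|_r=\E[|X|^r]^{1/r}$. The constants $C,c$ may change from line to line.

Let $x_1,\dots,x_N\in\R^{n_0}$ be the distinct inputs at which either an observation is made or a prediction is required. A function of the input is identified with its vector of values in $\R^N$. Thus $\mathbf 1$ is the constant function and $x^{(j)}$ is the $j$th coordinate. Fix a depth $D\ge2$, an output dimension $m$, an activation $\nu$ acting componentwise, and $\alpha>1/2$. With independent $A_{ij,d}\sim\mathcal N(0,(ij)^{-\alpha})$ and $b_{i,d}\sim\mathcal N(0,i^{-\alpha})$, the TNN is
\begin{equation}\label{eq:net}
g_{1,i}=b_{i,1}\mathbf 1+\sum_{j=1}^{n_0}A_{ij,1}x^{(j)},\qquad
g_{d+1,i}=b_{i,d+1}\mathbf 1+\sum_{j=1}^\infty A_{ij,d+1}\,\nu(g_{d,j}).
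\end{equation}
Its output is $F=(g_{D,1},\dots,g_{D,m})\in\R^{N\times m}$. Given a likelihood $p$ and a real test function $\varphi$ on $\R^{N\times m}$, we seek
\[
\pi(\varphi)=\frac{\E[p(F)\varphi(F)]}{\E[p(F)]}.
\]
\begin{itemize}
\item[\textbf{(A1)}]
\begin{enumerate}
\item The activation $\nu$ is $1$-Lipschitz and $\nu(0)=0$.
\item We have $p=e^{-\Lambda}$ with $\Lambda\ge0$, and both $h=\Lambda$ and $h=\varphi$ satisfy
\[|h(u)-h(v)|\le C(1+|u|+|v|)^c\,|u-v|.\]
\end{enumerate}
\end{itemize}
The first condition is that of \cite{SS}. The second holds for the Gaussian regression likelihood (up to a constant factor) and for the softmax likelihood, with $\varphi$ a prediction, a power of it, or a class probability.

Cost is counted in real arithmetic. Rounding, elementary functions, the normal distribution function, a normal random number and an evaluation of $\nu$, $p$ or $\varphi$ each have constant cost. The square root of a positive semidefinite $N\times N$ matrix is charged $\mathcal O(N^3)$. As in \cite{CJLS}, the model and the data are fixed as $\eps\to0$.

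\subsection{Multilevel Bayesian Neural Networks}

Let $\tilde\theta_1,\tilde\theta_2,\dots$ be independent random vectors with laws $q_1,q_2,\dots$, and let $\theta_l=(\tilde\theta_1,\dots,\tilde\theta_l)$ have law $\overline\pi_l$. A \emph{hierarchy} is a sequence of approximations $F_l=F_l(\theta_l)$, defined on the same probability space as a copy of $F$. Put $n_l=2^l$ for $l\geq1$.
\begin{itemize}
\item[\textbf{(A2)}] There are $a>0$ and $C,c<\infty$ such that, for all $l\ge1$ and $r\ge2$,
\[
\|F\|_r\le Cr^c,\qquad \|F_l-F\|_r\le C(r+l)^c\,n_l^{-a}.
\]
\end{itemize}
In Section \ref{sec:tnn} we verify (A2) with $a=\alpha$ for the new hierarchy, and with $a=\alpha-1/2$ for truncation.

\section{Algorithm and Main Result}\label{sec:main}

We use the sampler of \cite{B18,CJLS} with two changes. The likelihood is given a lower cut-off which vanishes as $l\to\infty$, and the final estimate is restricted to a large interval. The target is still the exact posterior expectation $\pi(\varphi)$.

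\subsection{Algorithm}

Fix any $\lambda>0$ and set $\lambda_l=\lambda l^2$, $p_0=1$ and $\varphi_0=0$. For $l\ge1$ define
\[
p_l=\max\{p(F_l),e^{-\lambda_l}\},\quad \varphi_l=\varphi(F_l),\quad Z_l=\E[p_l],\quad
\pi_l=\frac{p_l\,\overline\pi_l}{Z_l},\quad G_l=\frac{p_l}{p_{l-1}}.
\]
Let $K_l$ be any $\pi_l$-invariant Markov kernel. The kernel $M_l$ moves $\theta_l$ by $K_l$ and then appends an independent $\tilde\theta_{l+1}\sim q_{l+1}$.

\medskip
\noindent\textbf{Algorithm 1.}
\begin{enumerate}
\item \textbf{Input:} a level $L$, sample sizes $P_1,\dots,P_L$ and an exponent $\beta>0$.
\item \textbf{Initialize:} draw $\theta_1^1,\dots,\theta_1^{P_1}$ independently from $q_1$.
\item \textbf{Iterate:} for $l=1,\dots,L-1$, draw $\theta_{l+1}^1,\dots,\theta_{l+1}^{P_{l+1}}$ conditionally independently from
\[\sum_{j}G_l(\theta_l^j)M_l(\theta_l^j,\cdot)\Big/\sum_jG_l(\theta_l^j).\]
\item \textbf{Output:} with $\eta_l^P$ the empirical measure of the samples at level $l$, compute
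\begin{equation}\label{eq:est}
\widetilde\pi_L(\varphi)=\sum_{l=1}^L\left\{\frac{\eta_l^P(G_l\varphi_l)}{\eta_l^P(G_l)}-\eta_l^P(\varphi_{l-1})\right\},
\qquad V=\sum_{l=1}^L\frac1{P_l\,n_l^\beta}.
\end{equation}
Return the point $\widehat\pi_L(\varphi)$ of $[-1/V,1/V]$ nearest to $\widetilde\pi_L(\varphi)$.
\end{enumerate}

\subsection{Mathematical Results}

The following bound is proved in Appendix \ref{app:smc}.

\begin{proposition}\label{prop:main}
Assume (A1) and (A2), and let $0<\beta<2a$. There is a $C<\infty$ such that for all $L$, all $P_1,\dots,P_L$ and all invariant kernels $K_l$,
\[
\E\big[(\widehat\pi_L(\varphi)-\pi(\varphi))^2\big]\le C\left(\sum_{l=1}^L\frac1{P_l\,n_l^\beta}+\frac1{n_L^{\beta}}\right).
\]
\end{proposition}

\begin{theorem}\label{thm:canonical}
Assume (A1), and let $\alpha>1/2$ and $D\ge2$. Use Algorithm 1 with the hierarchy \eqref{eq:hier} and any invariant kernels $K_l$ of cost $\mathcal O(n_l)$. For every $\eps\in(0,1)$ its inputs can be chosen so that
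\[
\E\big[(\widehat\pi_L(\varphi)-\pi(\varphi))^2\big]\le C\eps^2\qquad\text{and}\qquad \mathrm{Cost}\le C\eps^{-2}.
\]
\end{theorem}

\begin{proof}
By Proposition \ref{prop:tnn}, (A2) holds with $a=\alpha$, and a sample at level $l$ costs $\mathcal O(n_l)$. Take $\beta\in(1,2\alpha)$ and
\[
L=\lceil(2/\beta)\log_2(1/\eps)\rceil,\qquad P_l=\lceil\eps^{-2}n_l^{-(\beta+1)/2}\rceil.
\]
Then $n_L^{-\beta}\le\eps^2$ and $V\le\eps^2\sum_ln_l^{-(\beta-1)/2}\le C\eps^2$, so Proposition \ref{prop:main} gives the error bound. Multinomial resampling takes linear time. The cost is therefore at most $C\sum_lP_ln_l\le C(\eps^{-2}+n_L)$, and $n_L\le2\eps^{-2/\beta}$.
\end{proof}

One admissible choice of $K_l$ is a fixed number of preconditioned Crank--Nicolson Metropolis steps \cite{Cotter}, as in \cite{CJLS}.

\begin{remark}[The lower cut-off]
Without the cut-off the weights can have infinite variance. Consider truncated ReLU networks with $D=2$, $N=m=1$ and a Gaussian likelihood. Then $F_{l-1}$ and $F_l-F_{l-1}$ are independent scale mixtures of centred Gaussians. For large $t$, each has conditional variance in $[t,2t]$ with probability at least $e^{-Ct}$. Hence $\PP(F_{l-1}\ge t,\,|F_l|\le1)\ge e^{-Ct}$. On this event $p(F_l)^2/p(F_{l-1})\ge e^{ct^2}$, so the second moment of the weight diverges.
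\end{remark}

\section{Trace class priors}\label{sec:tnn}

In this section we construct the hierarchy. We first write the TNN in terms of Gram matrices, then approximate these matrices, and finally prove the rate.

Write $v^{\otimes2}=vv^\top$ and $J=\mathbf 1^{\otimes2}$, and define
\begin{equation}\label{eq:gram}
\Gamma_1=J+\sum_{j=1}^{n_0}j^{-\alpha}(x^{(j)})^{\otimes2},\qquad
\Gamma_{d+1}=J+\sum_{j=1}^\infty j^{-\alpha}\nu(g_{d,j})^{\otimes2}.
\end{equation}
Given the preceding layers, the vectors $g_{d,i}$, $i\geq1$, are independent with laws $\mathcal N(0,i^{-\alpha}\Gamma_d)$. The series in \eqref{eq:net} converges almost surely on $\{\tr\Gamma_{d+1}<\infty\}$ and diverges almost surely off it. For $\alpha>1/2$ we have $\E[\tr\Gamma_{d+1}]\le N+\zeta(2\alpha)\E[\tr\Gamma_d]<\infty$. For $0<\alpha\le1/2$ and ReLU or $\tanh$,
\[
\tr\Gamma_2\ge\tanh^2(1)\sum_jj^{-2\alpha}\,\ind\{j^{\alpha/2}g_{1,j}(x_1)\ge1\}=\infty\quad\text{almost surely}.
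\]
Thus the range of $\alpha$ in Theorem \ref{thm:canonical} cannot be enlarged.

Put $\nu_j(z)=j^{\alpha/2}\nu(j^{-\alpha/2}z)$, which is $1$-Lipschitz and vanishes at $0$. With independent standard Gaussian vectors $\xi_{d,j}\in\R^N$, define for an $N\times N$ matrix $S$
\[
\Psi_d(S)=\Big(J+\sum_{j=1}^\infty j^{-2\alpha}\nu_j(S\xi_{d,j})^{\otimes2}\Big)^{1/2}.
\]
Let $S_1=\Gamma_1^{1/2}$ and $S_{d+1}=\Psi_d(S_d)$. Let $W\in\R^{N\times m}$ be independent of these, with independent columns $\mathcal N(0,i^{-\alpha}I)$, $i\le m$. Then $S_DW$ has the law of $F$, and we take $F=S_DW$.

At level $l$ we keep the first $n_l$ neurons, and replace all the others by $n_l$ neurons with random indices. Let $\kappa=2\alpha-1$ and $\iota=\lceil n_lU^{-1/\kappa}\rceil$, with $U$ uniform on $(0,1)$. For $j>n_l$,
\[
\PP(\iota=j)=n_l^\kappa\{(j-1)^{-\kappa}-j^{-\kappa}\}\ge\kappa\,n_l^\kappa j^{-2\alpha},
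\qquad\text{so}\qquad
\omega_l(j):=\frac{j^{-2\alpha}}{n_l\,\PP(\iota=j)}\le\frac{n_l^{-2\alpha}}{\kappa}.
\]
For each pair $(d,l)$, take new independent copies $\iota_k$ of $\iota$ and new standard Gaussian vectors $\xi'_k$. Set
\[
\Psi_d^l(S)=\Big(J+\sum_{j=1}^{n_l}j^{-2\alpha}\nu_j(S\xi_{d,j})^{\otimes2}
+\sum_{k=1}^{n_l}\omega_l(\iota_k)\,\nu_{\iota_k}(S\xi'_k)^{\otimes2}\Big)^{1/2}.
\]
The hierarchy is
\begin{equation}\label{eq:hier}
S_1^l=S_1,\qquad S_{d+1}^l=\Psi_d^l(S_d^l),\qquad F_l=S_D^lW.
\end{equation}
The block $\tilde\theta_l$ consists of the variables which are first used at level $l$. We generate each uniform variable from a Gaussian one, so $\overline\pi_l$ is a product Gaussian measure of dimension $\mathcal O(n_l)$.

\begin{proposition}\label{prop:tnn}
Assume (A1)\,1, and let $\alpha>1/2$ and $R_x=1+\max_i|x_i|$. There is a $C$, depending only on $(\alpha,D,m)$, such that for all $l\ge1$ and $r\ge2$
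\[
\|F\|_r\le C\sqrt N R_x\,r^{D/2},\qquad
\|F_l-F\|_r\le CNR_x\,(r+l)^{(D+3)/2}\,n_l^{-\alpha}.
\]
Once $S_1$ is known, the evaluation of $F_l$ costs $\mathcal O(D(n_lN^2+N^3)+mN^2)$.
\end{proposition}

The matrices $\Gamma_d$ may be singular or badly conditioned, and the square root is not Lipschitz near singular matrices. The next two lemmas give estimates which do not involve the smallest eigenvalue. The first inequality below is due to Araki and Yamagami \cite{AY}.

\begin{lemma}\label{lem:matrix}
For real matrices $X,Y$ of equal size, $|(XX^\top)^{1/2}-(YY^\top)^{1/2}|\le\sqrt2\,|X-Y|$. For positive semidefinite $N\times N$ matrices $A,B$ and $\delta>0$,
\[
|A^{1/2}-B^{1/2}|^2\le2\,|(B+\delta I)^{-1/2}(A-B)|^2+N\delta.
\]
\end{lemma}

\begin{proof}
If $A,B$ are symmetric, with orthonormal eigenpairs $(a_i,u_i)$ and $(b_k,v_k)$, then for any function $h$
\begin{equation}\label{eq:spectral}
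|h(A)-h(B)|^2=\sum_{i,k}(h(a_i)-h(b_k))^2\,(v_k^\top u_i)^2.
\end{equation}
Hence the matrix absolute value is $1$-Lipschitz on symmetric matrices. The absolute value of $\left(\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right)$ has $(XX^\top)^{1/2}$ as a diagonal block, which gives the first claim.

For $a,b\ge0$ we have $(\sqrt a-\sqrt b)^2\le2(a-b)^2/(b+\delta)+\delta$. This is clear if $\max\{a,b\}\le\delta$, and otherwise it follows from $(\sqrt a+\sqrt b)^2\ge(b+\delta)/2$. Insert this bound in \eqref{eq:spectral}. The second claim follows, because $\sum_{i,k}(v_k^\top u_i)^2=N$ and $v_k^\top(B+\delta I)^{-1/2}(A-B)u_i=(b_k+\delta)^{-1/2}(a_i-b_k)v_k^\top u_i$.
\end{proof}

We use two moment inequalities, both for $r\ge2$. A centred Gaussian vector $g$ satisfies $\|g\|_r\le\sqrt r\,\|g\|_2$. For independent $X_k$ in a Euclidean space, \cite[Theorem 6.20]{LT} gives a universal $C$ such that
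\begin{equation}\label{eq:rosenthal}
\Big\|\sum_k(X_k-\E X_k)\Big\|_r\le Cr\Big\{\Big(\sum_k\E|X_k|^2\Big)^{1/2}+\Big(\sum_k\E|X_k|^r\Big)^{1/r}\Big\}.
\end{equation}
This extends to convergent series by Fatou's lemma.

\begin{lemma}\label{lem:layer}
There is a $C=C(\alpha)$ such that, for deterministic $S,S'$ and $r\ge2$:
\begin{enumerate}
\item $\|\Psi_d(S)\|_r\le\sqrt N+C\sqrt r\,|S|$.
\item $\|\Psi_d^l(S)-\Psi_d^l(S')\|_r\le C\sqrt r\,|S-S'|$.
\item $\|\Psi_d^l(S)-\Psi_d(S)\|_r\le Cr^2\sqrt N\,n_l^{-\alpha}|S|$, provided that $r\ge l$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $|\Psi_d(S)|^2\le N+\sum_jj^{-2\alpha}|S\xi_{d,j}|^2$ and, by Lemma \ref{lem:matrix},
\[
|\Psi_d^l(S)-\Psi_d^l(S')|^2\le2\sum_{j\le n_l}j^{-2\alpha}|(S-S')\xi_{d,j}|^2+\frac{2n_l^{-2\alpha}}\kappa\sum_{k\le n_l}|(S-S')\xi_k'|^2.
\]
Parts 1 and 2 follow from Minkowski's inequality in $L^{r/2}$.

For part 3 we may assume that $S\ne0$. Write $\Psi_d(S)^2=H+\Sigma$ and $\Psi_d^l(S)^2=H+\Sigma'$, where $H$ consists of $J$ and the first $n_l$ terms. By the choice of $\omega_l$, the two tails $\Sigma$ and $\Sigma'$ have the same mean $B$. We compare each square root with $(H+B)^{1/2}$.

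Set $\delta=\max\{1,1/\kappa\}\,n_l^{-2\alpha}|S|^2$. Each tail has the form $\sum_kY_k^{\otimes2}$, where the $Y_k$ are independent and
\[
|Y_k|^2\le\delta\,u_k\chi_k,\qquad 0\le u_k\le1,\qquad\sum_ku_k\le n_l,\qquad\|\chi_k\|_r\le2r.
\]
Here the $u_k$ are constants, and $\chi_k=|S\xi|^2/|S|^2$ for the Gaussian vector $\xi$ of the $k$th term. Let $R=(B+\delta I)^{-1/2}$ and $X_k=RY_k^{\otimes2}$. Then
\[
|X_k|=|RY_k|\,|Y_k|,\qquad|RY_k|^2\le u_k\chi_k,\qquad\sum_k\E|RY_k|^2=\tr(RBR)\le N.
\]
Distinguishing the cases $\chi_k\le4r$ and $\chi_k>4r$ gives
\[|X_k|^2\le\delta\big\{4r|RY_k|^2+u_k(4r)^{2-r}\chi_k^r\big\}.\]
Also $|X_k|\le\sqrt\delta\,u_k\chi_k$. Since $n_l\le2^r$, we obtain
\[
\sum_k\E|X_k|^2\le\delta(4rN+16r^2),\qquad\Big(\sum_k\E|X_k|^r\Big)^{1/r}\le4r\sqrt\delta.
\]
By \eqref{eq:rosenthal}, $\|R(\Sigma-B)\|_r\le Cr^2\sqrt{N\delta}$. As $(H+B+\delta I)^{-1}\preceq R^2$, Lemma \ref{lem:matrix} yields
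\[
\|(H+\Sigma)^{1/2}-(H+B)^{1/2}\|_r\le\sqrt2\,\|R(\Sigma-B)\|_r+\sqrt{N\delta}\le Cr^2\sqrt{N\delta}.
\]
The same holds for $\Sigma'$, and the triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:tnn}]
The pair $(S_d,S_d^l)$ is independent of $(\Psi_d,\Psi_d^l)$, so Lemma \ref{lem:layer} applies conditionally. Since $|S_1|\le\sqrt NR_x$, part 1 gives $\|S_d\|_r\le C\sqrt NR_x\,r^{(d-1)/2}$. For $r\ge l$, parts 2 and 3 give
\[
\|S_{d+1}^l-S_{d+1}\|_r\le C\sqrt r\,\|S_d^l-S_d\|_r+Cr^2\sqrt N\,n_l^{-\alpha}\|S_d\|_r.
\]
By induction, $\|S_D^l-S_D\|_r\le CNR_x\,r^{(D+2)/2}n_l^{-\alpha}$. Multiplication by $W$ contributes a factor of at most $\sqrt{mr}$. For general $r$, bound the $L^r$ norm by the $L^{r+l}$ norm. Finally, each layer of \eqref{eq:hier} needs $2n_l$ matrix-vector products, $2n_l$ rank-one updates and one square root.
\end{proof}

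\begin{remark}[Truncation]
The truncated networks $g^l_{d,j}$ of \cite{CJLS} satisfy (A2) with $a=\alpha-1/2$. To see this, put $E_0=0$ and $E_d^2=\sum_jj^{-\alpha}|\nu(g_{d,j})-\ind\{j\le n_l\}\nu(g_{d,j}^l)|^2$. Given the preceding layers, $g_{d,j}-g_{d,j}^l$ is centred Gaussian with second moment $j^{-\alpha}E_{d-1}^2$. Minkowski's inequality then gives
\[
\|E_d\|_r^2\le Cr\big(\|E_{d-1}\|_r^2+n_l^{1-2\alpha}\|S_d\|_r^2\big),\qquad\|F_l-F\|_r\le C\sqrt r\,\|E_{D-1}\|_r.
\]
Proposition \ref{prop:main} therefore also covers the sampler on the weights, for the actual Gaussian prior. Truncation alone, however, cannot give Theorem \ref{thm:canonical}. For ReLU with $D=2$, $N=m=1$, $p\equiv1$ and $\varphi(u)=u^2$, its bias is $\frac12\Gamma_1\sum_{j>n_L}j^{-2\alpha}$. The width must then be of order $\eps^{-1/(2\alpha-1)}$, which exceeds $\eps^{-2}$ when $\alpha<3/4$.
\end{remark}

\section{Beyond the Canonical Rate}\label{sec:beyond}

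The canonical rate is the best one can expect from an average of independent samples. In this section we show that it is not a lower bound for the computation of $\pi(\varphi)$.

\begin{theorem}\label{thm:sub}
Let $\nu$ be ReLU or $\tanh$, and let $\alpha>1/2$ and $D\ge2$. Suppose that $p>0$, and that $p$ and $p\varphi$ are smooth, with derivatives of every order $k\geq 0$ having at most polynomial growth. For every $\delta>0$ there are a $C<\infty$ and a deterministic algorithm which, given $\eps\in(0,1)$, computes $\pi(\varphi)$ with error at most $\eps$ and cost at most $C\eps^{-\delta}$.
\end{theorem}

The hypotheses hold for the regression and classification examples of Section \ref{sec:model}. The matrix $\Gamma_1$ may be singular, as it must be when $N>n_0+1$.

The algorithm works backwards through the Markov chain $(\Gamma_d)$. Because a layer has infinitely many neurons, the inverses of $\Gamma_2,\dots,\Gamma_D$ have moments of all orders. This makes the conditional expectation of a smooth function of $\Gamma_{d+1}$ a smooth function of $\Gamma_d$, even for ReLU. Such a function is well approximated by a short trigonometric sum. The expectation of each term is an infinite product over the neurons, whose tail can be expressed through values of the zeta function. The proof is in Appendix \ref{app:sub}.

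\section{Conclusion}\label{sec:conc}

We have shown that MLSMC attains the canonical rate for every $\alpha>1/2$, under assumptions which the standard models satisfy. For ReLU and $\tanh$ networks the cost can be made smaller than any power of $1/\eps$.

These results concern the dependence on $\eps$. The constant in Proposition \ref{prop:tnn} is linear in $N$, but the constant in Proposition \ref{prop:main} involves a lower bound on the marginal likelihood. Good mixing should improve it, and it would be useful to quantify this. The method of Theorem \ref{thm:sub} uses grids in dimension $N(N+1)/2$ and is not intended for large data sets. Finally, the hierarchy \eqref{eq:hier} integrates out the weights, so it gives predictions at prescribed inputs and does not give the posterior of the parameters.

\appendix
\section{Proofs for Proposition \ref{prop:main}}\label{app:smc}

Fix $b\in(\beta/2,a)$. Let $\eta_1=q_1$ and $\eta_l=\pi_{l-1}\otimes q_l$, and write $\|\cdot\|_{r,l}$ for the norm of $L^r(\eta_l)$. With $\bar\varphi_0=0$, define
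\[
\bar G_l=\frac{Z_{l-1}}{Z_l}G_l=\frac{d\pi_l}{d\eta_l},\qquad
\bar\varphi_l=\varphi_l-\pi_l(\varphi_l),\qquad
\psi_l=\bar G_l\bar\varphi_l-\bar\varphi_{l-1}.
\]
Here $Z_0=1$. The functions $\bar G_l-1$, $\bar\varphi_{l-1}$ and $\psi_l$ have mean zero under $\eta_l$. The constants below may depend on $r$, but not on the level, the sample sizes or the kernels.

\begin{lemma}\label{lem:weights}
For every $r\ge2$ and $l\ge1$, with $s_l=2rl(l+1)$:
\begin{enumerate}
\item $|\pi_l(\varphi_l)-\pi(\varphi)|\le Cn_l^{-b}$.
\item $\|\bar G_l\|_{s_l,l}\le1+Cn_l^{-b}$ and $\|\bar G_l-1\|_{r,l}\le Cn_l^{-b}$.
\item $\|\bar\varphi_{l-1}\|_{r,l}\le C$ and $\|\psi_l\|_{r,l}\le Cn_l^{-b}$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (A1), (A2) and H\"older's inequality, for $h\in\{\Lambda,\varphi\}$ and all $t\ge2$,
\begin{equation}\label{eq:h}
\|h(F_l)\|_t\le Ct^c,\qquad\|h(F_l)-h(F)\|_t\le C(t+l)^cn_l^{-a},
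\end{equation}
with $C,c$ independent of $t$. Jensen's inequality gives $1\ge Z_l\ge e^{-\E\Lambda(F_l)}\ge z$ for some $z>0$. In particular $\eta_l\le\overline\pi_l/z$. Part 1 follows from \eqref{eq:h} and $|p_l-p(F)|\le e^{-\lambda_l}+|\Lambda(F_l)-\Lambda(F)|$.

Each $G_l$ is bounded, so it suffices to prove part 2 for large $l$. Put $\Delta_l=|\Lambda(F_l)-\Lambda(F_{l-1})|$. We have
\[
\log G_l=\min\{\Lambda(F_{l-1}),\lambda_{l-1}\}-\min\{\Lambda(F_l),\lambda_l\}\le\min\{\Delta_l,\lambda_l\},
\]
and $\log G_l\ge-\Delta_l$ whenever $\Lambda(F_{l-1})\le\lambda_{l-1}$. Therefore
\[
(G_l-1)_+\le2\Delta_l+e^{\lambda_l}\ind\{\Delta_l>1\},\qquad
(1-G_l)_+\le\Delta_l+\ind\{\Lambda(F_{l-1})>\lambda_{l-1}\}.
\]
For large $l$, \eqref{eq:h} gives $\|\Delta_l\|_{l^5}\le e^{-1}$, so that $\PP(\Delta_l>1)\le e^{-l^5}$. As $s_l\le4rl^2$,
\[
\|(G_l-1)_+\|_{s_l,l}\le z^{-1}\big(2\|\Delta_l\|_{s_l}+e^{\lambda l^2-l^3/(4r)}\big)\le Cn_l^{-b}.
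\]
On $\{\Lambda(F_{l-1})>\lambda_{l-1}\}$ the density of $\eta_l$ with respect to $\overline\pi_l$ is at most $e^{-\lambda_{l-1}}/z$. Hence $\|(1-G_l)_+\|_{r,l}\le Cn_l^{-b}$. It follows that $\eta_l(G_l)=Z_l/Z_{l-1}\ge z$ is within $Cn_l^{-b}$ of $1$. Dividing by it gives part 2.

Part 3 follows from parts 1 and 2, from \eqref{eq:h}, and from H\"older's inequality applied to $\psi_l=(\bar G_l-1)\bar\varphi_l+(\bar\varphi_l-\bar\varphi_{l-1})$.
\end{proof}

Define $Q_l\psi=\bar G_l\,M_l\psi$ and $Q_{k,l}=Q_k\cdots Q_{l-1}$, with $Q_{l,l}$ the identity. Invariance of $K_l$ gives $\pi_lM_l=\eta_{l+1}$, and hence $\eta_kQ_{k,l}=\eta_l$. The next lemma takes the place of a mixing assumption.

\begin{lemma}\label{lem:prop}
For $r\ge2$ and $k\le l$, we have $\|Q_{k,l}\psi\|_{r,k}\le C\|\psi\|_{2r,l}$.
\end{lemma}

\begin{proof}
Let $1\le u<u'$ and $1/s=1/u-1/u'$. By the inequalities of H\"older and Jensen,
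\[
\|Q_j\psi\|_{u,j}^u=\pi_j\big(\bar G_j^{u-1}|M_j\psi|^u\big)\le\eta_j\big(\bar G_j^{1+s-s/u}\big)^{u/s}\,\|\psi\|_{u',j+1}^u.
\]
Since $1+s-s/u\le s$ and $\|\bar G_j\|_{s,j}\ge1$, this gives $\|Q_j\psi\|_{u,j}\le\|\bar G_j\|_{s,j}\|\psi\|_{u',j+1}$.

Let $r_j=2rj/(j+1)\in[r,2r)$, so that $1/r_j-1/r_{j+1}=1/s_j$. Apply the last bound with $(u,u')=(r_j,r_{j+1})$ for $j=k,\dots,l-1$. The resulting constant is at most $\prod_{j\geq1}\|\bar G_j\|_{s_j,j}$, which is finite by Lemma \ref{lem:weights}.
\end{proof}

Now set
\[
w_l=\prod_{k<l}\eta_k^P(\bar G_k),\qquad\gamma_l=w_l\eta_l^P,\qquad
\Omega_l=\{w_1,\dots,w_l\in[\tfrac12,2]\},\qquad v_l=\sum_{k\le l}P_k^{-1/2}\le l.
\]
Both $w_l$ and $\Omega_l$ are determined by the samples at levels below $l$.

\begin{lemma}\label{lem:particle}
If $r\ge2$ and $\eta_l(\psi)=0$, then $\|\ind_{\Omega_l}\gamma_l(\psi)\|_r\le Cv_l\|\psi\|_{2r,l}$.
\end{lemma}

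\begin{proof}
Let $\Phi_k$ be the conditional law of a sample at level $k$ given the earlier levels, so that $\Phi_1=\eta_1$. By construction, $w_k\Phi_k(h)=\gamma_{k-1}(Q_{k-1}h)$ for $k\geq2$. By induction, $\E[\gamma_k(h)]=\E[w_k\Phi_k(h)]=\eta_k(h)$ for $h\ge0$. The same identity gives the telescoping sum
\[
\gamma_l(\psi)=\sum_{k=1}^lw_k\,[\eta_k^P-\Phi_k](h_k),\qquad h_k=Q_{k,l}\psi.
\]
We have $\Omega_l\subset\Omega_k$, and the conditional Marcinkiewicz--Zygmund inequality gives
\[
\E\big[\ind_{\Omega_k}|w_k[\eta_k^P-\Phi_k](h_k)|^r\big]
\le CP_k^{-r/2}\,\E\big[\ind_{\Omega_k}w_k^r\Phi_k(|h_k|^r)\big]
\le C2^{r-1}P_k^{-r/2}\,\eta_k(|h_k|^r).
\]
Apply Lemma \ref{lem:prop} and Minkowski's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Since $2b>\beta$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:sum}
\sum_{l=1}^Ll\,n_l^{-b}v_l\le C\sum_{k=1}^Lk\,n_k^{-b}P_k^{-1/2}\le C\sqrt V.
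\end{equation}
The $l$th summand of \eqref{eq:est} estimates $\pi_l(\varphi_l)-\eta_l(\varphi_{l-1})$. Its error is
\[
\frac{\eta_l^P(\bar G_l\bar\varphi_l)}{\eta_l^P(\bar G_l)}-\eta_l^P(\bar\varphi_{l-1})
=\frac{\gamma_l(\psi_l)}{w_{l+1}}-\frac{\gamma_l(\bar G_l-1)\,\gamma_l(\bar\varphi_{l-1})}{w_lw_{l+1}}.
\]
By Lemmas \ref{lem:weights} and \ref{lem:particle} with $r=4$, the $L^2$ norm of this error on $\Omega_{L+1}$ is at most $Cn_l^{-b}(v_l+v_l^2)\le Cl\,n_l^{-b}v_l$. Summing over $l$ and adding the bias, we get
\begin{equation}\label{eq:good}
\|\ind_{\Omega_{L+1}}(\widetilde\pi_L(\varphi)-\pi(\varphi))\|_2\le C(\sqrt V+n_L^{-b}).
\end{equation}

Next, $w_1=1$ and $w_{l+1}-w_l=\gamma_l(\bar G_l-1)$. Considering the first index at which $w_l$ leaves $[\frac12,2]$, we see that $\sum_{l\le L}\ind_{\Omega_l}|\gamma_l(\bar G_l-1)|\ge\frac12$ outside $\Omega_{L+1}$. Lemma \ref{lem:particle} with $r=6$, \eqref{eq:sum} and Markov's inequality then give $\PP(\Omega_{L+1}^c)\le CV^3$.

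Suppose that $|\pi(\varphi)|\le1/V$. Passing from $\widetilde\pi_L$ to $\widehat\pi_L$ does not increase the error, and makes it at most $2/V$. Thus $\Omega_{L+1}^c$ contributes at most $4V^{-2}\cdot CV^3$ to the MSE, and \eqref{eq:good} gives the result. If instead $|\pi(\varphi)|>1/V$, the squared error is at most $4\pi(\varphi)^2\le4|\pi(\varphi)|^3V$.
\end{proof}

\section{Proofs for Theorem \ref{thm:sub}}\label{app:sub}

Throughout, $\nu$ is ReLU or $\tanh$. We identify the symmetric matrices isometrically with $\R^{N'}$, where $N'=N(N+1)/2$. On the cone $\mathcal P$ of positive definite matrices let
\[\rho(\Gamma)=\tr\Gamma+\tr\Gamma^{-1}\ge2.\]
Put $\mathcal P_1=\mathcal P\cup\{\Gamma_1\}$, with the convention $\rho(\Gamma_1)=1+\tr\Gamma_1$ if $\Gamma_1$ is singular. Constants may depend on the fixed matrix $\Gamma_1$, but not on the variable $\Gamma\in\mathcal P_1$. We abbreviate $\rho(\Gamma)$ to $\rho$.

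With $g_j\sim\mathcal N(0,\Gamma)$ independent and $t_j=j^{-\alpha/2}$, define
\[
H_j=t_j^2\,\nu(t_jg_j)^{\otimes2},\qquad\Gamma'=J+\sum_{j\ge1}H_j,\qquad Tu(\Gamma)=\E[u(\Gamma')].
\]
Thus $T$ is the transition operator of the chain \eqref{eq:gram}, and $|H_j|=\tr H_j\le j^{-2\alpha}|g_j|^2$. Let $\mathcal S$ be the class of smooth functions $u$ on $\mathcal P$ for which $|\nabla^ku|\le C_k\rho^{c_k}$ for every $k\ge0$.

\subsection{Regularity}

\begin{lemma}\label{lem:nondeg}
Let $k\ge0$ and $\Gamma\in\mathcal P_1$. There is a random variable $\varrho$, with $\|\varrho\|_r\le C_r\rho^{c_r}$ for every $r$, such that the following holds almost surely. If $n\in\mathbb N\cup\{\infty\}$, $s_j\in[0,1]$, and $s_j\ne1$ for at most $k$ indices, then $A=J+n^{-1}I+\sum_{j\le n}s_jH_j$ belongs to $\mathcal P$ and $\rho(A)\le\varrho$.
\end{lemma}

\begin{proof}
Group the neurons in blocks $(b-1)N<j\le bN$, and let $Y_b$ be the square matrix whose columns are the vectors $\nu(t_jg_j)$ of block $b$. We claim that there are constants $b_0,\sigma$ and a number $\vartheta\ge C^{-1}\rho^{-c}$ such that
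\begin{equation}\label{eq:block}
\PP\big(|\det Y_b|\ge\vartheta b^{-\sigma}\big)\ge\vartheta\qquad(b\ge b_0).
\end{equation}

Suppose first that $\Gamma\in\mathcal P$. Consider the event that, for each $i\le N$, the $i$th vector $g_j$ of the block is within $\rho^{-1/2}/(8N)$ of $\rho^{-1/2}e_i$. The Gaussian density on these balls is at least $C^{-1}\rho^{-N/2}$, so the event has probability at least $C^{-1}\rho^{-N^2}$. On this event, divide the columns of $Y_b$ by $y_j=t_j\rho^{-1/2}\le1$. The result is within $1/8$ of a diagonal matrix with entries $\nu(y_j)/y_j\ge3/4$. Its singular values therefore exceed $1/2$, so $|\det Y_b|\ge\prod_j(y_j/2)$. This proves \eqref{eq:block}.

Suppose now that $\Gamma=\Gamma_1$ is singular. The rows $a_i$ of $S_1$ have the same Gram matrix as the vectors $(1,(j^{-\alpha/2}x_{i,j})_j)$. As the inputs are distinct, these rows are pairwise linearly independent. It follows that the functions $z\mapsto\nu(a_i\cdot z)$ are linearly independent. Indeed, suppose that $\sum_ic_i\nu(a_i\cdot z)\equiv0$ with, say, $c_1\ne0$. For each $i\ge2$, differentiate in the sense of distributions along a vector $v_i$ with $a_i\cdot v_i=0$ and $a_1\cdot v_i=1$. This gives $\nu^{(N-1)}=0$, which is false because $\nu$ is not a polynomial.

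Hence $\mathsf d(z)=\det[\nu(S_1z_1),\dots,\nu(S_1z_N)]$ is not identically zero. It is positively homogeneous for ReLU and real analytic for $\tanh$. In both cases there is an $s$ such that $t^{-s}\mathsf d(tz)$ converges locally uniformly, as $t\downarrow0$, to a continuous function which is not identically zero. So $|\mathsf d(tz)|\ge C^{-1}t^s$ for all small $t$ and all $z$ in some fixed ball. Now $\det Y_b$ has the law of $\mathsf d(t_{bN}z)$, where $z$ has independent centred Gaussian entries with variances in $[1,N^\alpha]$. Such a $z$ lies in the ball with probability bounded away from zero, which proves \eqref{eq:block} in this case.

Call a block good if the event in \eqref{eq:block} occurs, and let $B$ be the index of the $(k+1)$th good block. The blocks are independent, so $\|B\|_r\le C_r/\vartheta$. Also $\tr A\le\Theta:=2N+\sum_jj^{-2\alpha}|g_j|^2$, and $\|\Theta\|_r\le C_r\rho$. If $n<NB$, then $\tr A^{-1}\le N^2B$. Otherwise $A$ contains all the terms of some good block $b\le B$ with $s_j=1$. In that case
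\[
\det A\ge\vartheta^2B^{-2\sigma}(NB)^{-\alpha N},\qquad\tr A^{-1}\le N\Theta^{N-1}/\det A.
\]
We may therefore take $\varrho=C\vartheta^{-2}\Theta^NB^c$.
\end{proof}

\begin{lemma}\label{lem:smooth}
If $u\in\mathcal S$, then $Tu\in\mathcal S$.
\end{lemma}

\begin{proof}
Let $A_n=J+n^{-1}I+\sum_{j\le n}H_j$ and $u_n(\Gamma)=\E[u(A_n)]$. By Lemma \ref{lem:nondeg} and dominated convergence, $u_n\to Tu$ pointwise on $\mathcal P$. By the Arzel\`a--Ascoli theorem, it suffices to show that $|\nabla^ku_n|\le C_k\rho^{c_k}$ uniformly in $n$. For $k=0$ this follows from Lemma \ref{lem:nondeg}.

The integrand $u(A_n)$ has polynomial growth in $(g_1,\dots,g_n)$, so we may differentiate the Gaussian densities under the integral. A derivative of order $k\geq1$ of $u_n$ is then a sum of terms
\begin{equation}\label{eq:score}
\E\big[u(A_n)\,\sigma_1(g_{j_1})\cdots\sigma_i(g_{j_i})\big].
\end{equation}
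The sum is over the partitions of the $k$ differentiations into $i\le k$ nonempty groups, and over distinct $j_1,\dots,j_i\le n$. Each $\sigma_h$ is a derivative of the $\mathcal N(0,\Gamma)$ density with respect to $\Gamma$, divided by that density. It has mean zero and is a polynomial in $g$ and $\Gamma^{-1}$, so its moments are bounded by $C\rho^c$.

If any of $H_{j_1},\dots,H_{j_i}$ is deleted from $A_n$, then \eqref{eq:score} vanishes by independence. We may thus replace $u(A_n)$ by the alternating sum over all such deletions. This sum equals
\[
\int_{[0,1]^i}\nabla^iu\Big(A_n-\sum_{h=1}^i(1-s_h)H_{j_h}\Big)[H_{j_1},\dots,H_{j_i}]\,ds.
\]
By Lemma \ref{lem:nondeg}, its modulus is at most $C\varrho^c\prod_hj_h^{-2\alpha}|g_{j_h}|^2$. H\"older's inequality now bounds \eqref{eq:score} by $C\rho^c\prod_hj_h^{-2\alpha}$. This is summable over $j_1,\dots,j_i$ because $2\alpha>1$.
\end{proof}

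\subsection{Computation}

Consider a family of numbers, each of which comes with a size parameter $X\ge2$. We say that the family has \emph{subpolynomial cost} if, for every $\delta>0$, some deterministic algorithm computes its members within any $\eps\in(0,1)$ at cost at most $CX^c\eps^{-\delta}$. Here $C$ and $c$ may depend on $\delta$. For functions of $\Gamma$ we take $X=\rho$. It is enough to achieve an error $C\eps$, since $\eps$ can be rescaled.

Two standard examples will be used. First, each value $\zeta(s)$ with $s>1$ has subpolynomial cost, by the Euler--Maclaurin formula of sufficiently high order. Secondly, so does the integral over an orthant, or over the whole space, of a function $f$ of a fixed number of variables, provided that $f$ can be evaluated at constant cost and
\begin{equation}\label{eq:quad}
|\nabla^kf(y)|\le C_kX^{c_k}e^{-|y|^2/(CX)}\qquad(k\ge0)
\end{equation}
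on that domain. Indeed, restrict the integral to a cube of side $R=CX\log(X/\eps)$ and use a composite product rule of order $k$ and mesh $h$. In dimension $d$ the quadrature error is at most $C_kX^{c_k}R^dh^k$ and the cost is $C_k(R/h)^d$. Then take $k$ large.

\begin{lemma}\label{lem:cf}
The numbers $\E[e^{\mathrm i\tr(\Xi\Gamma')}]$, for $\Gamma\in\mathcal P_1$ and symmetric $\Xi$, have subpolynomial cost with $X=\rho(1+|\Xi|)$.
\end{lemma}

\begin{proof}
By independence, the number in question is
\[
e^{\mathrm i\tr(\Xi J)}\prod_{j\ge1}\phi(t_j),\qquad\text{where}\quad
\phi(t)=\E\big[\exp\{\mathrm it^2\nu(tg)^\top\Xi\,\nu(tg)\}\big],\quad g\sim\mathcal N(0,\Gamma).
\]

We first show that the values $\phi(t)$, $t\in[0,1]$, have subpolynomial cost. For $\Gamma\in\mathcal P$, split the integral into orthants. On each of them $\nu$ is smooth and \eqref{eq:quad} holds. For singular $\Gamma_1$, write $g=S_1z$ with $z$ standard Gaussian. Cut $\R^N$ by the hyperplanes $a_i\cdot z=0$ and by the coordinate hyperplanes, and subdivide the pieces into simplicial cones. These are finitely many fixed linear images of an orthant, and \eqref{eq:quad} holds on each after the change of variables.

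Next we expand $\phi$ near zero. The map $t\mapsto\nu(tg)/t$ is constant for ReLU, and equals $g\int_0^1\nu'(stg)\,ds$ componentwise for $\tanh$. Its $k$th derivative on $[0,1]$ is thus bounded by $C_k|g|^{k+1}$. With $y(t)=t^{-2}\nu(tg)^\top\Xi\,\nu(tg)$, we have
\[
\phi(t)=1+t^4f(t),\qquad f(t)=\E\Big[\mathrm iy(t)\int_0^1e^{\mathrm ist^4y(t)}ds\Big],\qquad|f|\le X,\quad|f^{(k)}|\le C_kX^{c_k}.
\]
On $[0,1/X]$ we have $|t^4f|\le1/2$. On that interval the function
\[
\ell(t)=t^{-4}\log\phi(t)=f(t)\int_0^1(1+st^4f(t))^{-1}ds
\]
therefore satisfies $|\ell|\le2X$ and $|\ell^{(k)}|\le C_kX^{c_k}$, with new constants. We may assume that $c_k\ge k$.

Fix $k\ge4$ and set $\tau=(\eps X^{-c_k})^{1/k}\le1/X$ and $j_0=\lceil\tau^{-2/\alpha}\rceil\le2\tau^{-4}$. Let $\sum_{i<k}\ell_it^i$ be the polynomial which interpolates $\ell$ at $\tau/k,2\tau/k,\dots,\tau$. Its error on $[0,\tau]$ is at most $C\eps$, and $|\ell_i|\le CX\tau^{-i}$. Since $t_j\le\tau$ for $j\ge j_0$ and $\sum_jt_j^4<\infty$,
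\[
\sum_{j\ge j_0}\log\phi(t_j)=\sum_{i=0}^{k-1}\ell_i\Big\{\zeta\big(2\alpha+\tfrac{i\alpha}2\big)-\sum_{j<j_0}t_j^{4+i}\Big\}+\mathcal O(\eps).
\]
Compute the $k$ zeta values, the values of $\phi$ at the $k$ nodes, and $\phi(t_j)$ for $j<j_0$, each within $\eps'=\eps\tau^k/(4X)=\eps^2X^{-c_k-1}/4$. The values of $\ell$ at the nodes are then known within $C\eps$. The Lebesgue constant of the interpolation depends only on $k$, so the displayed sum is also known within $C\eps$. As $|\phi|\le1$ and $j_0\eps'\le\eps$, the same is true of the whole product.

For any $\delta>0$ the cost is at most $C(j_0+k)X^c(\eps')^{-\delta}\le CX^{c}\eps^{-4/k-2\delta}$. Since $k$ and $\delta$ are arbitrary, the lemma follows.
\end{proof}

\begin{lemma}\label{lem:step}
If $u\in\mathcal S$ has subpolynomial cost on $\mathcal P$, then $Tu$ has subpolynomial cost on $\mathcal P_1$.
\end{lemma}

\begin{proof}
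Let $R\ge1$ and $K\in\mathbb N$, to be chosen below. Fix a smooth function $\chi:\R\to[0,1]$, built from exponentials in the usual way, which equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. The function $A\mapsto u(A)\chi(\rho(A)/R)$ has compact support in $\mathcal P\cap\{|A|\le2R\}$. Extend it by zero to the cube $[-4R,4R]^{N'}$, and then periodically. Call the result $v$.

We have $|\nabla^kv|\le C_kR^{c_k}$ for every $k$, and $v=u$ on $\{A\in\mathcal P:\rho(A)\le R\}$. Hence $|u(A)-v(A)|\le C\rho(A)^{c_0}\ind\{\rho(A)>R\}$ on $\mathcal P$. By Lemma \ref{lem:nondeg}, for every $r$,
\begin{equation}\label{eq:cut}
|Tu(\Gamma)-\E[v(\Gamma')]|\le C_r\,\rho^{c'_r}R^{-r}.
\end{equation}

Let $v_K$ be the trigonometric polynomial of degree $K$ in each variable which interpolates $v$ on the uniform grid of $(2K+1)^{N'}$ points. Its uniform error is at most twice the sum of the moduli of the Fourier coefficients of $v$ of higher degree. Integration by parts therefore gives, for every $k>N'$,
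\begin{equation}\label{eq:trig}
\sup|v-v_K|\le C_kR^{c''_k}K^{N'-k}.
\end{equation}

The coefficients of $v_K$ are bounded by $CR^{c_0}$. They are obtained by a discrete Fourier transform from values $u(A)$ at grid points with $\rho(A)\le2R$. Moreover, $\E[v_K(\Gamma')]$ is the corresponding linear combination of the numbers in Lemma \ref{lem:cf}, with $|\Xi|\le CK$. It is thus known within $C\eps$ once these numbers and the values $u(A)$ are known within $\eps K^{-N'}R^{-c_0}$. Given $\delta>0$, the hypothesis on $u$ and Lemma \ref{lem:cf} show that this costs at most
\[
C(\rho RK)^{c_*}\eps^{-\delta},
\]
where $c_*$ depends on $\delta$ but not on $k$ or $r$.

First choose $k$ with $c_*/(k-N')\le\delta$, and then choose $r$ with $(c_*+\delta c''_k)/r\le\delta$. Set
\[
R=(\rho^{c'_r}/\eps)^{1/r},\qquad K=\big\lceil(R^{c''_k}/\eps)^{1/(k-N')}\big\rceil.
\]
The errors \eqref{eq:cut} and \eqref{eq:trig} are then at most $C\eps$. The cost is at most $C\rho^{c_*}R^{c_*+\delta c_k''}\eps^{-2\delta}\le C\rho^c\eps^{-3\delta}$.
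\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
Let $h$ be $p$ or $p\varphi$, and set $u(\Gamma)=\E[h(\Gamma^{1/2}W)]$ for $\Gamma\in\mathcal P$. This is the integral of $h$ against a Gaussian density. Differentiating the density with respect to $\Gamma$ shows that $u\in\mathcal S$. The integrand satisfies \eqref{eq:quad} with $X=\rho$, so $u$ has subpolynomial cost.

By Lemmas \ref{lem:smooth} and \ref{lem:step} and induction, $T^{D-1}u$ has subpolynomial cost on $\mathcal P_1$. By Lemma \ref{lem:nondeg}, $\Gamma_2,\dots,\Gamma_D\in\mathcal P$ almost surely, and so
\[\E[h(F)]=\E[u(\Gamma_D)]=T^{D-1}u(\Gamma_1).\]
The numerator and the denominator of $\pi(\varphi)$ can therefore be computed within a small constant multiple of $\eps$ at cost $C\eps^{-\delta}$. Since $\E[p(F)]>0$, their ratio is then within $\eps$ of $\pi(\varphi)$.
\end{proof}

\end{document}
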